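# Optimal partitions for BDDC preconditioners of polytopal hybrid methods in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badia, Droniou, Manyer and Tushar bounded the condition number of the Balancing Domain Decomposition by Constraints (BDDC) preconditioner for hybrid methods by $C(1+\ln(H/h))^2$. We determine how far this can be lowered by choosing the subdomains. We consider the Poisson problem on the unit square, a regular quasi-uniform polygonal mesh, and a scheme whose cell energies are equivalent to the discrete $H^1$-seminorm. Let the subdomains have area at most $H^2$, set $N=H^{-2}$, and allow $mN$ coarse degrees of freedom in total. For $m$ and $H/h$ above fixed constants, the smallest condition number is, up to constant factors,
$$\Big(1+\frac1m\ln\min\{N,\,1+\ln(H/h)\}\Big)^2 .$$
The upper bound is attained with arithmetic averaging on nested, multiply connected subdomains. The lower bound holds for all partitions, all constraints attached to coarse faces, and all weighting operators that act face by face.

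## 1. Introduction

Hybrid discretisations, such as the Hybrid High-Order (HHO) method [5], attach unknowns to the cells and faces of a polytopal mesh. They leave much freedom in the design of non-overlapping solvers. Any set of cells can serve as a subdomain, and every interface unknown belongs to exactly two subdomains. For these methods, Badia, Droniou, Manyer and Tushar [1] bound the condition number of BDDC [6] by $C(1+\ln(H/h))^2$. They work with regular subdomains of size $H$ and need one mean value per coarse face.

The squared logarithm is familiar from conforming finite elements [12]. In the plane it extends to irregular subdomains [9], and Brenner and Sung [4] proved it sharp for related substructuring methods on regular partitions. One way to reduce it is to enlarge the coarse space, with averages on parts of the faces [2] or with local eigenvectors [8]. On square subdomains, a bounded condition number then costs at least a multiple of $\ln(H/h)$ constraints per subdomain (Remark 5.2). Another way is to avoid cross points, as in [3], but long strips do not give a scalable method. We know of no earlier result that optimises the bound over all partitions.

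In this work, we fix the size of the local problems and the dimension of the coarse space, and let the shapes vary. With a coarse dimension proportional to the number of subdomains, the preconditioner of [1] can reach a condition number of order $(\ln\ln(H/h))^2$. The subdomains are connected, have comparable areas and boundedly many neighbours, and the total interface length has the usual order. When there are at least $\ln(H/h)$ subdomains, no partition does better, even with other face constraints and face-by-face weights.

The subdomains we construct are thickened versions of the separators in nested dissection [7], and the constraints are averages of the kind used in [2]. They make cross points rare. The lower bound shows that making cross points rare forces thin subdomains at many scales, and that each scale needs its own constraints. Its treatment of cross points follows the annulus estimates used for vortices, as in [11].

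Section 1.1 fixes the discrete setting. Section 2 defines the preconditioner and states Theorems 2.1 and 2.2, which are proved in Sections 3 and 4. Section 5 gives consequences and limitations.

### 1.1. Preliminaries

Let $\Omega=(0,1)^2$ be meshed by closed simple polygons $t$ of diameter $h_t\le h$, with faces $f$. We fix points $x_t\in t$ and $x_f\in f$. An element $v$ of the hybrid space $\widehat U$ consists of polynomials $v_t$ and $v_f$ of degree at most $k$, with $v_f=0$ on $\partial\Omega$. Their mean values are $\bar v_t$ and $\bar v_f$. We set
$$|v|_{1,t}^2=\|\nabla v_t\|_{L^2(t)}^2+\sum_{f\subset\partial t}h_t^{-1}\|v_f-v_t\|_{L^2(f)}^2,\qquad |v|_{1,h}^2=\sum_t|v|_{1,t}^2 .$$

**Assumption 1.1 (Mesh and scheme).** The mesh is regular in the sense of [5, Definition 1.9] and quasi-uniform. The discrete form is $a=\sum_t a_t$, where $a_t$ is symmetric, involves only the unknowns of $t$ and its faces, and satisfies $a_t(v,v)\simeq|v|_{1,t}^2$.

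This assumption holds throughout. All constants, including those hidden in $\lesssim$ and $\simeq$, depend only on $k$ and on the constants in the assumption. In particular $|f|\simeq h$, $|t|\simeq h^2$, and each cell has $\lesssim1$ faces.

The local trace and Poincaré inequalities give
$$h^{-1}\|v_f-\bar v_t\|_{L^2(f)}^2\lesssim|v|_{1,t}^2\qquad(f\subset\partial t).\tag{1.1}$$
A path $\gamma\subset\Omega$ meets $\lesssim1+|\gamma|/h$ cells, and these are connected through faces. Hence, for any two cells or faces $X,Y$ met by $\gamma$,
$$|\bar v_X-\bar v_Y|^2\lesssim\Big(1+\frac{|\gamma|}h\Big)\sum_{t\cap\gamma\ne\emptyset}|v|_{1,t}^2 .\tag{1.2}$$

For a Lipschitz function $\varphi$ vanishing on $\partial\Omega$, let $I_h\varphi\in\widehat U$ have the constant components $\varphi(x_t)$ and $\varphi(x_f)$. Then
$$|I_h\varphi|_{1,t}^2\lesssim h^2\sup_{|x-x_t|\le h}|\nabla\varphi(x)|^2 .\tag{1.3}$$
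All squares below are axis-parallel, and $cB$ denotes the concentric dilation of a square $B$.

## 2. BDDC preconditioner on general partitions

### 2.1. Functional setting and the condition number estimates

A *partition* $\mathcal T_H$ divides the cells into subdomains, which need not be connected. The fine faces between two subdomains $T,T'$ form the coarse face $F=T|T'$. The space $U$ has two values, $v(T)$ and $v(T')$, on each coarse face, with jump $[v]=v(T)-v(T')$. The bubble space $U_0\subset\widehat U$ consists of the functions vanishing on all coarse faces.

Each $F$ carries a finite set $\Lambda_F$ of linear functionals. We put
$$\widetilde U=\{v\in U:\lambda([v]|_F)=0\ \text{ for all }F\text{ and }\lambda\in\Lambda_F\},\qquad n_c=\sum_F\#\Lambda_F .$$
A *face-by-face weighting* $W_h:U\to\widehat U$ replaces the two values on $F$ by
$$M_F\,v(T)|_F+(\mathrm{Id}-M_F)\,v(T')|_F ,$$
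where $M_F$ is any linear operator on the unknowns of $F$. This includes deluxe scaling. The arithmetic average analysed in [1] is $M_F=\frac12\mathrm{Id}$.

Let $\Pi_0$ be the $a$-orthogonal projection onto $U_0$, and let $\mathcal Q_h=(\mathrm{Id}-\Pi_0)W_h$. Write $\widehat{\mathcal A},\widetilde{\mathcal A},\mathcal A_0$ for the operators of $a$ on $\widehat U,\widetilde U,U_0$. As in [1], the preconditioner is
$$\mathcal B=\mathcal Q_h\widetilde{\mathcal A}^{-1}\mathcal Q_h^\top+\mathcal A_0^{-1}.$$
We denote the condition number of $\mathcal B\widehat{\mathcal A}$ by $\kappa$, with $\kappa=\infty$ if $\widetilde{\mathcal A}$ is singular.

Here $H$ controls the *area* of a subdomain, and hence its number of unknowns. For $h\le H\le1$, set
$$N=H^{-2},\qquad L=1+\ln(H/h),\qquad \ell=\ln\min\{N,L\}.$$

**Theorem 2.1 (Nested partitions).** *There are constants $C_0,m_0$ with the following property. If $H/h\ge C_0$ and $m\ge m_0$, there are a partition and sets $\Lambda_F$ such that:*

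1. *each subdomain is connected, has at most $12$ neighbours, and satisfies $H^2\lesssim|T|\le H^2$;*
2. *the total interface length is $\lesssim1/H$;*
3. *$\Lambda_F$ consists of the mean over $F$ and means over parts of $F$, and $n_c\le mN$;*
4. *with arithmetic averaging, $\kappa\lesssim(1+\ell/m)^2$.*

**Theorem 2.2 (Lower bound for all partitions).** *Let $m\ge1$. For every partition with $|T|\le H^2$ for all $T$, all sets $\Lambda_F$ with $n_c\le mN$, and every face-by-face weighting,*
$$\kappa\gtrsim(1+\ell/m)^2 .$$

### 2.2. Averaging projection

Let $P=\mathcal Q_h+\Pi_0$. This is a projection of $U$ onto $\widehat U$, and $Pv=W_hv$ on the interface. The function $v-Pv=(\mathrm{Id}-\Pi_0)(v-W_hv)$ has the least energy among functions with the interface values of $v-W_hv$. The next lemma is standard; compare [10].

**Lemma 2.3.** *If $\widetilde{\mathcal A}$ is invertible, then $\kappa=\max_{v\in\widetilde U\setminus\{0\}}a(Pv,Pv)/a(v,v)$.*

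*Proof.* Let $P^*:\widehat U\to\widetilde U$ be the $a$-adjoint of $P|_{\widetilde U}$. Since $\mathcal Q_h\Pi_0=0$, we have $\mathcal B\widehat{\mathcal A}=PP^*$, whose largest eigenvalue is the stated maximum. For $u\in\widehat U$, the identity $a(u,u)=a(u,P^*u)$ shows that all eigenvalues are at least $1$. Finally, $PP^*u=u$ for $u\in U_0$. ∎

Let $\chi_S\phi\in U$ equal $\phi$ in the subdomain $S$ and zero in the others. The definition of $W_h$ and Lemma 2.3 give the following statement.

**Corollary 2.4 (Induced splitting).** *For $\phi\in\widehat U$, let $w_S=P(\chi_S\phi)\in\widehat U$. On $F=T|T'$,*
$$w_T+w_{T'}=\phi,\qquad w_S=0\quad\text{for }S\ne T,T'.\tag{2.1}$$
*If $\phi$ is annihilated by all functionals on the faces of a family $\mathcal Y$ of subdomains, then*
$$\sum_{S\in\mathcal Y}|w_S|_{1,h}^2+\Big|\sum_{S\in\mathcal Y}w_S\Big|_{1,h}^2\lesssim\kappa\sum_{S\in\mathcal Y}\sum_{t\subset S}|\phi|_{1,t}^2 .\tag{2.2}$$

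## 3. Nested partitions

### 3.1. Notations

**Frames.** Define
$$s_j^2=\frac{4^{j+1}-1}3,\qquad d_j=\frac{s_j-2s_{j-1}}3 .$$
Then $s_0=1$, $s_j^2-4s_{j-1}^2=1$, $s_j\simeq2^j$ and $d_j\simeq2^{-j}$. Let $J$ be the least integer with $s_J\ge2\sqrt{\min\{N,L\}}$, and set
$$q=\lceil2/(Hs_J)\rceil,\qquad\eta=1/(qs_J).$$
We have $J\lesssim1+\ell$, $q^24^J\simeq N$ and $H\lesssim\eta\le H/2$. If $q\ge2$, then $N>L$ and $4^J\simeq L$.

A square of *level* $j$ has side $\eta s_j$. Divide $\Omega$ into $q^2$ squares of level $J$, called *blocks*. Inside each square of level $j\ge1$, place four squares of level $j-1$ in a $2\times2$ array, with gaps and margins of width $\eta d_j$. What remains is a *frame*.

The frames and the squares of level $0$ are the *regions*, and each has area $\eta^2$. Let $\Gamma$ be the union of their boundaries. Its length is $\lesssim q^2\eta\sum_j4^{J-j}2^j\lesssim1/H$.

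**Subdomains.** The thinnest frame has width $\gtrsim H/\sqrt L$. This exceeds any prescribed multiple of $h$ once $C_0$ is large. The *core* of a region is the set of its points at distance at least $2h$ from $\Gamma$ in the maximum norm. It is connected.

Assign to each region the cells that meet its core. Then, in successive rounds, attach each unassigned cell sharing a face with an assigned cell to the subdomain of one such cell. This ends after $\lesssim1$ rounds. Thus every cell is joined to the core by $\lesssim1$ cells of its own subdomain, and the interface lies within a distance $C_1h$ of $\Gamma$.

The areas are $\eta^2(1+O(h\sqrt L/H))$. A frame touches its four children, and either its parent or at most eight other blocks. Properties 1 and 2 of Theorem 2.1 follow.

**Patches.** We cover the interface by chains of squares $B$, with centre $x_B\in\Gamma$ and half-side $r_B$. Fix a constant $C_2$ much larger than $C_1$.

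- On the boundary of a square of level $j<J$, put $r=\eta d_{j+1}/100$. Take $r_B=r$ at the corners. Cover the parts at distance at least $r/4$ from the corners using $r_B=r/100$.
- On a side shared by two blocks, take $r_B=\frac1{100}\min\{\eta d_J,\operatorname{dist}(x_B,\text{ends of the side})\}$. Stop before $r_B$ falls below $C_2h$.

Along straight parts, consecutive centres are between $r_B/4$ and $r_B/2$ apart. For large $C_0$, all patches have $r_B\ge C_2h$, and the following properties hold.

- In $10B$, the set $\Gamma$ consists of two rays from $x_B$.
- The squares $10B$ have bounded overlap.
- Overlapping patches have comparable sizes. Consecutive patches share a square of comparable size centred on $\Gamma$.
- The squares $\frac12B$ cover the interface, except within $O(h)$ of the block vertices.

The number of patches is
$$\lesssim q^2\sum_{j<J}4^{J-j}4^j+(q^2-q)(4^J+L)\lesssim N(1+\ell).\tag{3.1}$$
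Choose $\psi_B\ge0$ supported in $B$, with $|\nabla\psi_B|\lesssim1/r_B$ and $\sum_B\psi_B\le1$, and with equality on the squares $\frac12B$.

Each patch meets a single coarse face $F$. Let $F_B$ be the union of the fine faces of $F$ with $x_f\in B$. Every segment in $B$ joining the two cores meets $F$. Hence $|F_B|\simeq r_B$, and $|F_B\cap F_{B'}|\simeq r_B$ for consecutive patches. For $v\in U$, set
$$\mu_B=\frac1{|F_B|}\int_{F_B}[v],\qquad e_B=\sum_{t\subset10B}|v|_{1,t}^2 .$$

### 3.2. Proof of Theorem 2.1

We use the following estimates, which are proved at the end of the section.

**Proposition 3.1 (Estimates on a patch).** *For $v\in U$,*
$$r_B^{-1}\|[v]-\mu_B\|_{L^2(F_B)}^2\lesssim e_B .\tag{3.2}$$
*There is also $z_B\in U$, supported in the cells that meet $B$, with interface values $\psi_B(x_f)(v-W_hv)_f$ and*
$$|z_B|_{1,h}^2\lesssim e_B+\mu_B^2 .\tag{3.3}$$

Let $\tau\ge1$ be an integer. Put into $\Lambda_F$ the mean over $F$, and the mean over $F_B$ for every $\tau$-th patch of its chain, starting with the first. By (3.1),
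$$n_c\le C_3N\big(1+(1+\ell)/\tau\big).$$
Taking $m_0=2C_3$ and $\tau=\lceil2C_3(1+\ell)/m\rceil$ gives $n_c\le mN$. The operator $\widetilde{\mathcal A}$ is invertible: a function of zero energy is constant in each subdomain, and the face means and boundary condition force it to vanish.

Let $v\in\widetilde U$. By (3.2), consecutive patches satisfy $|\mu_B-\mu_{B'}|^2\lesssim e_B+e_{B'}$. Since $\mu_B=0$ on every $\tau$-th patch, the Cauchy–Schwarz inequality on each group of $\tau$ patches gives
$$\sum_B\mu_B^2\lesssim\tau^2\sum_Be_B\lesssim\tau^2|v|_{1,h}^2 .\tag{3.4}$$

The function $\sum_Bz_B$ has the interface values of $v-W_hv$, except on $\lesssim1$ fine faces near each block vertex $x$. We correct those face values directly, at an energy cost $\lesssim h^{-1}\sum_f\|[v]\|_{L^2(f)}^2$.

To bound this cost, let $e_x$ be the energy of $v$ within a sufficiently large multiple of $h$ from $x$. By (1.1) and the short chains of cells leading to the cores, $v(T)$ differs near $x$ from a constant $c_T$ by $O(e_x^{1/2})$, in the norm $h^{-1/2}\|\cdot\|_{L^2(f)}$. If two blocks share a side ending at $x$, then $|c_T-c_{T'}|^2\lesssim\mu_B^2+e_x$, where $B$ is the patch of that side nearest to $x$. Any two blocks at $x$ are linked through at most two such sides. The total cost of the corrections is therefore $\lesssim|v|_{1,h}^2+\sum_B\mu_B^2$.

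By (3.3), (3.4) and the minimality of $v-Pv$, we obtain $|v-Pv|_{1,h}^2\lesssim\tau^2|v|_{1,h}^2$. Lemma 2.3 gives $\kappa\lesssim\tau^2\lesssim(1+\ell/m)^2$. ∎

*Proof of Proposition 3.1.* Let $F=T|T'$. In $10B$, the region of $T$ is a sector with apex $x_B$ and angle $\pi/2$, $\pi$ or $3\pi/2$. Fold the complementary sector onto it, preserving the radius and mapping the angle linearly. Then translate by $4h$ along the bisector. The resulting map $\Phi$ is Lipschitz, and bi-Lipschitz on each quadrant. It sends $3B$ into the part of the core inside $6B$, and it moves points near $\Gamma$ by $O(h)$.

Let $\tilde v=\bar v_t$ on each cell $t$, and let $V_T$ be the mollification of $\tilde v\circ\Phi$ at radius $h$. Write $\varepsilon(x)^2$ for the energy of $v$ within a sufficiently large multiple of $h$ from $\Phi(x)$. Applying (1.2) inside the core gives $h|\nabla V_T|\lesssim\varepsilon$ on $2B$. The short chains to the core and (1.1) give
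$$h^{-1/2}\|v(T)-V_T(x_f)\|_{L^2(f)}\lesssim\varepsilon(x_f)\qquad(f\subset F_B).$$
When these bounds are squared and summed over cells or faces, each cell is counted $\lesssim1$ times.

Define $V_{T'}$ likewise, put $V=V_T-V_{T'}$, and let $\mu$ be the mean of $V$ over $2B$. The continuous Poincaré and trace inequalities yield
$$\|\nabla V\|_{L^2(2B)}^2+r_B^{-2}\|V-\mu\|_{L^2(2B)}^2+r_B^{-1}\|V-\mu\|_{L^2(\Gamma\cap2B)}^2\lesssim e_B .$$
Each $f\subset F_B$ lies within $O(h)$ of a piece of $\Gamma$ of length $h$. The pointwise bounds therefore give $r_B^{-1}\|[v]-\mu\|_{L^2(F_B)}^2\lesssim e_B$. This proves (3.2) and $|\mu-\mu_B|^2\lesssim e_B$.

Finally, take $z_B=\pm\frac12I_h(\psi_BV)$ in $T$ and $T'$ respectively, and replace its values on $F_B$ by $\pm\frac12\psi_B(x_f)[v]$. By (1.3) and the preceding bounds,
$$|z_B|_{1,h}^2\lesssim e_B+r_B^{-2}\|V\|_{L^2(2B)}^2\lesssim e_B+\mu_B^2 .\qquad∎$$

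## 4. Lower bound for arbitrary partitions

We assume that $\kappa<\infty$. Let $D$ be the largest integer with $4^{D+1}\le\min\{N,L^{1/4}\}$, so that $\ell\lesssim D+2$. Since $\kappa\ge1$, it suffices to prove
$$\kappa\gtrsim(D/m)^2\tag{4.1}$$
when $D\ge C_4m$, for a large constant $C_4$. Note that
$$\ln(H/h)\ge4^{4D},\tag{4.2}$$
so $H/h$ then exceeds every fixed power of $2^D$ that occurs below.

### 4.1. Notations

**Itineraries.** A polygonal path is *generic* if it avoids the mesh vertices and crosses faces transversally. Its *itinerary* is the sequence of subdomains it visits. We reduce an itinerary by repeatedly replacing $T,T',T$ with $T$. A generic loop is *trivial* if its itinerary reduces to a single subdomain, and *essential* otherwise. An interior mesh vertex is *singular* if a small loop around it is essential. A homotopy that fixes the endpoints and avoids the singular vertices preserves the reduced itinerary.

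**Windows.** Choose at least $N4^{-D-2}$ open squares of side $2^DH$ whose doubles are disjoint and contained in $\Omega$. These *windows* cover an area of at least $1/16$. A window is *tame* if one can remove finitely many disjoint closed squares, with side lengths summing to at most $4^{-D}H$, so that all generic loops in the remainder are trivial.

In such a remainder, fix a base point. The reduced itinerary from the base point to $x$ depends only on $x$. These itineraries are the *nodes* of a finite rooted tree, in which a child extends its parent by one entry. The *label* of a node is its last entry. Distinct neighbours of a node have distinct labels, and generic paths give walks in the tree.

We identify a node with its set of points. Its *weight* is its area divided by $H^2$, which is at most $1$.

**Passages.** Consider a generic segment and a coarse face $T|T'$. A *half-passage* for $(T,T')$ is a subsegment inside $T$ that starts on a fine face $f\subset T|T'$ and ends on a coarse face $T|S$ with $S\ne T'$. It is a *passage* if the segment, followed from $f$ in the other direction, stays in $T\cup T'$ until it reaches a coarse face $T'|S'$ with $S'\ne T$. A segment containing a passage for $(T,T')$ also contains one for $(T',T)$.

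A *chord* of a square is a horizontal or vertical segment crossing it completely.

### 4.2. Proof of Theorem 2.2

The proof rests on two propositions, established in Section 4.3.

**Proposition 4.1 (Tame windows).** *Either at least half of the windows are tame, or $\kappa\gtrsim16^D/D^2$.*

**Proposition 4.2 (Cost of passages).** *Let $\mathcal Y\subset\mathcal Z$ be families of subdomains with total areas at most $\alpha$ and $\beta$, where $\alpha\le\beta$. Consider disjoint squares of side $\varrho$, called boxes, at distance at least $\varrho$ from $\partial\Omega$. Assume that, in one of the two directions, an area $\theta$ is covered by*

- *(a) chords containing a passage for a pair in $\mathcal Y\times\mathcal Z$; or*
- *(b) chords containing a half-passage for such a pair, and in this case also assume $\beta\ge1$.*

*Let $n$ be at least $\varrho^{-2}$ plus the number of functionals on the faces of $\mathcal Z$. If $\alpha\varrho\ge h$ and $\theta/(n\varrho h)$ exceeds a sufficiently large constant, then*
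$$\kappa\gtrsim\frac{\theta^5}{\alpha\beta\,n^2\varrho^4}.$$

The second alternative of Proposition 4.1 implies (4.1). We may therefore work in the forest formed by the trees of the tame windows, which cover an area of at least $1/32$.

**Step 1: ranks.** We use a standard construction of tree separators. List the nodes of each tree in depth-first preorder. For $1\le j\le D$, mark the nodes at which the running sum of the weights reaches or passes a new multiple of $4^j$. Let $\mathcal S_j$ be the closure of the marked nodes and the roots under lowest common ancestors. This closure at most doubles their number, so
$$\mathcal S_D\subset\dots\subset\mathcal S_1,\qquad\#\mathcal S_j\lesssim N4^{-j}.$$

A component of the forest minus $\mathcal S_j$ is a full subtree, possibly with one full subtree removed. It consists of at most two runs of unmarked nodes, so its weight is less than $2\cdot4^j$. At most two of its nodes are adjacent to $\mathcal S_j$. We call these its *gates*.

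Let $\mathcal X_j$ consist of the nodes of $\mathcal S_j$, their parents, and those of their children whose subtrees meet $\mathcal S_j$. Then $\#\mathcal X_j\le3\#\mathcal S_j$. The *rank* of a subdomain is the largest $j$ for which it labels a node of $\mathcal X_j$, or $0$ if there is none. Since $|T|\le H^2$,
$$\text{the subdomains of rank at least }j\text{ have total area}\lesssim4^{-j}.\tag{4.3}$$

**Step 2: a scale with few constraints.** Let $n_r$ count the functionals on faces of subdomains of rank $r$. Then $\sum_rn_r\le2mN$. By averaging, there is an integer $i\in[D/2,D-3]$ such that
$$\sum_r\frac{n_r}{(1+|r-i|)^2}\lesssim\frac{mN}D .\tag{4.4}$$

**Step 3: many passages.** Let $\mathcal C$ be a component of the forest minus $\mathcal S_i$. Its *type* is the largest $j\ge1$ for which its weight exceeds $4^{j+1}$, or $0$ if there is none. Thus $j<i$, and
$$|\mathcal C|\le\varrho_j^2/4,\qquad\text{where }\varrho_j=2^{j+3}H .$$
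If $j\ge1$, then $\mathcal C$ meets $\mathcal S_j$, so its gates belong to $\mathcal X_j$. They occupy at most $1/8$ of its area.

For each $j<i$, tile the windows by boxes of side $\varrho_j$. Discard the following points of the tame windows:

- the points of $\mathcal S_i$;
- those on a horizontal or vertical line through a mesh vertex or through a removed square of their window;
- those on a chord, of a box of any of these sizes, with more than a quarter of its length in $\mathcal S_i$.

The discarded area is $\lesssim i4^{-i}$. Discard also the gates of components of positive type.

Call a remaining point of a component $\mathcal C$ of type $j$ *trapped* if both chords through it, in its box $Q$ of side $\varrho_j$, stay in $\mathcal C\cup\mathcal S_i$. Each of these chords then has at least three quarters of its length in $\mathcal C$. Hence the trapped points of $\mathcal C\cap Q$ have area at most
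$$\Big(\frac{4|\mathcal C\cap Q|}{3\varrho_j}\Big)^2\le\frac49|\mathcal C\cap Q| .$$
Since $\frac18+\frac49<1$ and $i$ is large, the remaining untrapped points cover an area $\gtrsim1$.

From each such point, one chord leads to a node outside $\mathcal C\cup\mathcal S_i$. The tree geodesic to that node leaves $\mathcal C$ through an edge $(y,s)$, with $y$ a gate and $s\in\mathcal S_i$, and continues beyond $s$. Let $T$ and $T'$ be the labels of $s$ and $y$. Their ranks are at least $i$ and $j$, respectively.

Follow the chord until its walk first goes beyond $s$. The part after the last crossing of $(y,s)$ is a half-passage for $(T,T')$. If $j\ge1$, the walk starts on the $y$-side of the edge, at a node other than $y$. After its last visit to such a node, it stays in $\{y,s\}$ until it goes beyond $s$. So in this case we have a passage, and we exchange $T$ and $T'$ if needed to give $T$ the larger rank.

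**Step 4: conclusion.** Let $r$ be the rank of $T$ and put $g=r-j$. Since $j<i\le r$, at most $g$ pairs $(j,r)$ give the same $g$. There are therefore one pair and one direction whose chords cover an area
$$\theta\gtrsim(1+g)^{-3}.$$
Let $\mathcal Y$ be the subdomains of rank $r$. Let $\mathcal Z$ be those with rank in $[j,r]$ if $j\ge1$, and all subdomains if $j=0$. By (4.3), we may take $\alpha\simeq4^{-r}$ and $\beta\simeq4^{-j}$, with $\beta\ge1$ if $j=0$. We take $\varrho=\varrho_j$.

We may also take
$$n\simeq(1+g)^2\,mN/D .$$
Indeed, for $j\ge1$ the number of functionals is bounded in this way by (4.4). For $j=0$ the same holds because $g\ge D/2$. Moreover $(1+g)4^j\ge g+j\ge D/2$, so $\varrho^{-2}\lesssim(1+g)N/D$.

The two conditions involving $h$ in Proposition 4.2 follow from (4.2). Using $NH^2=1$, that proposition gives
$$\kappa\gtrsim\frac{4^g}{(1+g)^{19}}\Big(\frac Dm\Big)^2\gtrsim\Big(\frac Dm\Big)^2 .\qquad∎$$

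### 4.3. Proofs of the two propositions

Distances in this subsection are measured in the maximum norm. A *ring of modulus $b$* is a set $\{r<|x-z|<e^br\}\subset\Omega$ with $r\ge h$. It is *essential* if its generic square contours are essential.

**Lemma 4.3 (Cost of essential loops).** *Let $b$ exceed a sufficiently large constant.*

1. *If there are more than $n_c$ disjoint essential rings of modulus $b$, then $\kappa\gtrsim b^2$.*
2. *If more than $n_c$ singular vertices are at distance greater than $e^bh$ from each other and from $\partial\Omega$, then $\kappa\gtrsim b$.*

*Proof.* Let $\phi\in\widehat U$ and $E_t=\sum_S|w_S|_{1,t}^2$. Let an essential loop $\gamma$ cross a fine face $f\subset T|T'$. If all coarse faces crossed by $\gamma$ belonged to $T$, its itinerary would reduce to one subdomain. So $w_T$ vanishes on some face crossed by $\gamma$, and likewise $w_{T'}$. By (2.1) and (1.2),
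$$|\bar\phi_f|^2\lesssim\Big(1+\frac{|\gamma|}h\Big)\sum_{t\cap\gamma\ne\emptyset}E_t .\tag{4.5}$$

For part 1, split the range of $\ln|x-z|$ in the $l$-th ring into five equal intervals. Let $\varphi_l$ be $1$ on the middle interval, $0$ on the outer two, and linear in $\ln|x-z|$ in between. By (1.3), $|I_h\varphi_l|_{1,h}^2\lesssim1/b$.

Choose $\phi=\sum_lu_lI_h\varphi_l$, with $\sum_lu_l^2=1$, annihilated by all $n_c$ functionals. Apply (4.5) to the contours of radius $\rho$ in the middle intervals, divide by $\rho$ and integrate. A cell meets the contours for a set of radii of measure at most $h$. With (2.2), this gives
$$b\lesssim\sum_tE_t\lesssim\kappa/b .$$

For part 2, let $\varphi_l$ equal $1$ within $3h$ of the $l$-th vertex and decay logarithmically to $0$ at distance $e^bh/4$. Its interpolant again has energy $\lesssim1/b$. Choose $\phi$ as before and apply (4.5) to small loops around the vertices. This gives $1\lesssim\kappa/b$. ∎

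*Proof of Proposition 4.1.* Let $p=\lceil64m4^D\rceil+1\lesssim D4^D$. If a quarter of the windows each supply $p$ objects, then there are more than $mN$ objects in total. Put
$$\zeta=\frac{\ln(H/h)}{2p+4},\qquad r_l=he^{l\zeta}\le\sqrt{Hh}\quad(1\le l\le p+1).$$
By (4.2), $\zeta/p\gtrsim16^D/D^2$.

For a window $\omega$, let $\mathcal V$ be the set of singular vertices in $\frac32\omega$. Let $\nu_l$ be the largest size of a subset of $\mathcal V$ with mutual distances greater than $r_l$. Say that $\omega$ is *of the first kind* if $\nu_1\ge p$.

Otherwise $\nu_l=\nu_{l+1}$ for some $l\le p$. Take a subset $\mathcal V'$ attaining $\nu_{l+1}$. It is also maximal at scale $r_l$, so every point of $\mathcal V$ is within $r_l$ of $\mathcal V'$. Consider the points $z\in\mathcal V'$ whose closed square of half-side $2r_l$ meets $\omega$. Their rings $\{r_l<|x-z|<r_{l+1}/2\}$ contain no singular vertex. Say that $\omega$ is *of the second kind* if one of these rings is essential. That ring contains $p$ disjoint essential rings of modulus $\zeta/(2p)$.

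If $\omega$ is of neither kind, remove these squares. Their sides sum to at most $4p\sqrt{Hh}\le4^{-D}H$. The remainder has no singular vertex, and its fundamental group is generated by trivial loops around the removed squares. Thus $\omega$ is tame.

If fewer than half of the windows are tame, at least a quarter are of the same kind. Lemma 4.3 then gives $\kappa\gtrsim\zeta/p$. ∎

*Proof of Proposition 4.2.* Suppose the chords are horizontal. Discard those whose length in $\mathcal Y$ exceeds $4\alpha\varrho/\theta$, and those whose length in $\mathcal Z$ exceeds $4\beta\varrho/\theta$. The retained chords cover an area of at least $\theta/2$.

Cut the boxes into horizontal strips of equal height $R\le\varrho$, to be chosen below. There are at most $1/(\varrho R)$ strips. Hence at least $\theta/(4\varrho R)$ of them have a fraction $\theta/4$ or more covered by retained chords.

The $R$-neighbourhood $\Sigma^+$ of a strip $\Sigma$ meets $\lesssim1$ other such neighbourhoods. By Markov's inequality and a greedy selection, we can keep $\gtrsim\theta/(\varrho R)$ of the strips just found, with disjoint $\Sigma^+$, such that
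$$|\Sigma^+\cap\mathcal Y|\lesssim\frac{\alpha\varrho R}\theta,\qquad|\Sigma^+\cap\mathcal Z|\lesssim\frac{\beta\varrho R}\theta .$$
Choose $R\simeq\theta/(n\varrho)$, dividing $\varrho$, with a constant small enough that more than $n$ strips are kept. This is possible because $n\ge\varrho^{-2}$. By hypothesis, $R/h$ is large.

Let $\varphi_\Sigma$ equal $1$ within $h$ of $\Sigma$, vanish beyond distance $R/2$, and have gradient $\lesssim1/R$. Choose
$$\phi=\sum_\Sigma u_\Sigma I_h\varphi_\Sigma,\qquad\sum_\Sigma u_\Sigma^2=1,$$
subject to two sets of linear conditions. First, all functionals on faces of $\mathcal Z$ annihilate $\phi$. Second, for $w=\sum_{S\in\mathcal Y}w_S$, the piecewise constant function with values $\bar w_t$ has mean zero on each box. These are at most $n$ conditions, so such a $\phi$ exists. By (1.3) and (2.2),
$$|w|_{1,h}^2+\sum_{S\in\mathcal Y}|w_S|_{1,h}^2\lesssim\frac{\kappa\alpha\varrho}{\theta R},\qquad\sum_{S\in\mathcal Z}|w_S|_{1,h}^2\lesssim\frac{\kappa\beta\varrho}{\theta R}.\tag{4.6}$$

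Take a retained chord $\sigma$ in a kept strip $\Sigma$. Let $f\subset T|T'$ be the starting face of its passage or half-passage. By (2.1), $u_\Sigma=\bar w_{T,f}+\bar w_{T',f}$. The function $w_{T'}$ vanishes at the end of the half-passage, which lies inside $T\in\mathcal Y$. Since $\alpha\varrho\ge h$, (1.2) gives
$$|\bar w_{T',f}|^2\lesssim\frac{\alpha\varrho}{\theta h}\sum_{t\cap\sigma\ne\emptyset}\ \sum_{S\in\mathcal Z}|w_S|_{1,t}^2 .$$

In case (a), $w_T$ vanishes at the other end of the passage, which lies inside $\mathcal Z$. Hence
$$|\bar w_{T,f}|^2\lesssim\frac{\beta\varrho}{\theta h}\sum_{t\cap\sigma\ne\emptyset}\ \sum_{S\in\mathcal Y}|w_S|_{1,t}^2 .$$

In case (b), we use $|u_\Sigma|\le|\bar w_f|+|\bar w_{T',f}|$, which holds whether or not $T'\in\mathcal Y$. Join $f$ to an arbitrary point of its box $Q$, first along $\sigma$ and then vertically. Averaging (1.2) over that point and using the zero mean, we get
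$$|\bar w_f|^2\lesssim\frac\varrho h\sum_{t\cap\sigma\ne\emptyset}|w|_{1,t}^2+\sum_{t\cap Q\ne\emptyset}|w|_{1,t}^2 .$$
Integrated over the heights of the chords in all boxes, this is $\lesssim\varrho|w|_{1,h}^2\le(\beta\varrho/\theta)|w|_{1,h}^2$.

Now integrate over the retained chords of the kept strips. Their heights have measure at least $\theta R/4$ in each strip, and each cell is met for a set of heights of measure at most $h$. In both cases, (4.6) yields
$$\theta R\lesssim\frac{\alpha\varrho}\theta\cdot\frac{\kappa\beta\varrho}{\theta R}+\frac{\beta\varrho}\theta\cdot\frac{\kappa\alpha\varrho}{\theta R}.$$
Thus $\kappa\gtrsim\theta^3R^2/(\alpha\beta\varrho^2)$, and the choice of $R$ concludes the proof. ∎

## 5. Application to discontinuous skeletal methods

The HHO method satisfies the cellwise equivalence in Assumption 1.1 [5, Section 2.1]. For it, and for any other scheme satisfying that assumption, Theorems 2.1 and 2.2 give the following result.

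**Corollary 5.1 (Optimal rates).** *Let $H/h\ge C_0$ and $N\ge L$. Optimise over partitions with areas at most $H^2$, face constraints and face-by-face weightings.*

1. *For fixed $m\ge m_0$ and $n_c\le mN$, the smallest condition number is of order $(1+\ln L)^2$.*
2. *To keep $\kappa$ below a fixed, sufficiently large constant, a coarse dimension of order $N\ln L$ is necessary and sufficient as $L\to\infty$.*

**Remark 5.2 (The partition must change).** Divide a Cartesian mesh into $N\ge4$ equal squares. Each of the at least $N/4$ interior cross points is surrounded by an essential ring between the radii $h$ and $H/2$. Cutting each ring into $\lfloor4m\rfloor+1$ rings and applying Lemma 4.3 gives $\kappa\gtrsim(L/m)^2$ whenever $m\ge1$ and $n_c\le mN$. The gain in Theorem 2.1 cannot therefore be obtained on this partition by changing constraints or weights.

**Remark 5.3 (The constraints must be uneven).** The budget $mN$ is a total, and the largest frames carry more functionals than the other subdomains, up to $O(L)$. Some imbalance is unavoidable. Suppose that $N\ge L$, that $m$ is fixed, and that, in addition to $n_c\le mN$, each subdomain carries at most $m$ functionals. In Section 4.2 we may then take $i=D-3$ and $n\simeq mN4^{-j}$. This gives $\kappa\gtrsim4^D/(m^2D^{15})$, and hence $\kappa\ge c(m)L^{1/5}$.

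These results are asymptotic. The constants have not been optimised, and we make no claim about run times at practical values of $H/h$. Three-dimensional problems are not treated here.
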